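# Cube-root regret for resource allocation, whatever the Łojasiewicz exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker repeatedly splits a budget and observes noisy marginal returns. Under the Łojasiewicz inequality with exponent $\beta\in(1,2]$, the minimax cumulative regret is of order $T^{1-\beta/2}$, which approaches $\sqrt T$ as the optimum gets flatter. We show that this is not the right rate for a fixed smooth instance. A single algorithm has regret $\widetilde O(T^{1/3})$ on every real-analytic reward, and $T^{1/3+o(1)}$ on every $C^\infty$ reward with some exponent $\beta>1$. The reward need not be concave or separable, and its maximizer need not be unique. The exponent $1/3$ is optimal. For analytic diminishing returns we find the exact exponent: it is $1/(m+1)$ when the optimum is flat to order $2m\ge4$, so flatter optima are easier. The same method locates a global maximizer of any analytic function at the parametric rate, up to logarithms.

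**Keywords:** stochastic optimization, resource allocation, Łojasiewicz inequality, universal rates

## 1. Introduction

Dividing a budget among activities with diminishing returns is a basic task in production planning, scheduling and advertising. In its sequential form the returns $f_1,\dots,f_K$ are unknown. At each round the decision maker picks a point $x$ of the simplex, earns $F(x)=\sum_k f_k(x_k)$, and sees the marginal returns with noise.

Fontaine, Mannor and Perchet (2020) measured the difficulty of this problem by the exponent $\beta$ of the Łojasiewicz inequality. For fixed $K$, their algorithm adapts to $\beta\in[1,2]$ with cumulative regret $\widetilde O(T^{1-\beta/2})$, and they proved a matching lower bound. They motivated this measure by the fact that analytic returns always have some $\beta>1$. However, $\beta$ can be arbitrarily close to $1$, so their result gives no exponent below $1/2$ that holds for all analytic returns.

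Their lower bound changes the instance with the horizon. A decision maker faces a single instance, and the logarithmic rates of bandit theory also concern a single instance. We therefore ask which exponent one algorithm can reach on *every fixed* analytic instance. The answer is $1/3$. On the reward $-(x-\theta)^{2m}$, the two theories move in opposite directions as $m$ grows:

| Flatness $2m$ | 4 | 6 | 8 | $\to\infty$ |
|---|---|---|---|---|
| Known regret exponent $1-\beta/2$ | 1/3 | 2/5 | 3/7 | $\to1/2$ |
| Exact regret exponent $1/(m+1)$ | 1/3 | 1/4 | 1/5 | $\to0$ |

Earlier rates under growth conditions deteriorate with flatness. This holds for function error (Ramdas and Singh, 2013; Juditsky and Nesterov, 2014), for regret (Koolen et al., 2016), for local minimax risk (Zhu et al., 2016), and for non-convex gradient-dominated objectives (Fatkhullin et al., 2022). For a fixed convex instance, Hinder and Jiang (2026) obtain error $o(n^{-1/2})$. Nearly parametric rates for very smooth functions are classical when the Hessian at the optimum is nondegenerate (Polyak and Tsybakov, 1990; Belitser et al., 2012). We remove that condition. Our rates are universal in the sense of Bousquet et al. (2021): the constants depend on the instance and the algorithm does not. The closest precedent we know is in mixture estimation, where Heinrich and Kahn (2015) obtain the pointwise rate $n^{-1/2}$ although the minimax rate is much slower.

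**Outline of the method and of the paper.** A flat maximum is an ill-conditioned zero of the gradient. We show that some maximizer is nevertheless a well-conditioned solution of a polynomial system in the higher derivatives, taken from a fixed countable list. This is related to deflation of singular roots (Leykin et al., 2006), and the proof adapts maximal-rank arguments of Thom (1967) and Wilkie (1996). The algorithm uses the first system that the data have not refuted, in the spirit of Cover (1973) and Dembo and Peres (1994).

Section 2 gives the model. Section 3 treats resource allocation and the lower bounds. Section 4 presents the algorithm and the main result, Theorem 3. Proofs are in the appendices.

## 2. Model and Assumptions

### 2.1 Problem setting

Let $X\subset\mathbb R^d$ be a compact convex polytope with nonempty interior. The simplex is covered by working in its affine hull. At round $t$ the algorithm plays $x_t\in X$ and observes $g_t=\nabla F(x_t)+\xi_t$. Given the past and $x_t$, the noise $\xi_t$ is centered and sub-Gaussian, with a fixed parameter that need not be known. Algorithms are not told the horizon.

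Let $X^\star$ be the set of maximizers and $\Delta=\max_XF-F$. The expected cumulative regret is
$$R(T)=\mathbb E\sum_{t\le T}\Delta(x_t).$$
Fontaine et al. divide this quantity by $T$.

We write $\Pi_A$ for the projection on $A$, $\mathcal T(x)$ for the tangent cone of $X$ at $x$, and $s(x)=|\Pi_{\mathcal T(x)}\nabla F(x)|$ for the largest feasible slope. The gradient along a face $S$ is $\nabla_S$, and $X$ itself counts as a face. The norms $\|\cdot\|_{C^q}$ are taken on $X$. Unless stated otherwise, the constants $c,C$ and the powers of $\log T$ hidden in $\widetilde O$ may depend on the instance.

### 2.2 The complexity class

**Assumption 1.** $F$ is $C^\infty$ on a neighborhood of $X$, and for some $\mu>0$ and $\kappa\ge2$,
$$\Delta(x)\ge\mu\operatorname{dist}(x,X^\star)^\kappa\qquad\text{for all }x\in X.\tag{1}$$

Every function analytic on a neighborhood of $X$ satisfies Assumption 1 (Bierstone and Milman, 1988, Section 6). Put $\beta=\kappa/(\kappa-1)$. For concave $F$ we have $\Delta\le s\cdot\operatorname{dist}(\cdot,X^\star)$, so (1) gives the gradient form of the inequality,
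$$\Delta(x)\le\mu^{1-\beta}s(x)^\beta.\tag{2}$$
In the concave case the two forms are equivalent up to constants (Bolte et al., 2017).

Our rates depend on a different parameter. Let $x^\star\in X^\star$ lie in the relative interior of the face $S$. Let $\mathcal N$ be the kernel of the Hessian of $\Delta|_S$ at $x^\star$, and let $\mathcal N^\perp$ be its orthogonal complement among the directions of $S$.

Near the origin, $\Delta(x^\star+z+y)$ is strongly convex in $y\in\mathcal N^\perp$, uniformly in $z\in\mathcal N$. By the implicit function theorem it has a smooth local minimizer $y(z)=O(|z|^2)$. Define
$$h(z)=\Delta(x^\star+z+y(z)).$$
Since $0\le h(z)\le\Delta(x^\star+z)=O(|z|^3)$, the first nonzero Taylor term of $h$, if there is one, has even degree at least $4$.

**Definition 1.** The *order* $m(x^\star)\ge2$ is half of that degree. It is $\infty$ if there is no such term, in particular if $\mathcal N=\{0\}$. We set $m(F)=\min_{x^\star\in X^\star}m(x^\star)$.

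The order can be detected without knowing $\mathcal N$. For a smooth function $G$ and $u\in S$, let
$$D_{G,u}(r)=\max\big\{G(u)-G(x)-|\nabla_SG(x)|^2/r\ :\ x\in S,\ |x-u|\le r\big\}.$$

**Lemma 1.** Let $m=m(x^\star)$ and $D=D_{F,x^\star}$. If $m<\infty$, then $D(r)\asymp r^{2m}$ as $r\to0$, and for $x\in S$ near $x^\star$,
$$\Delta(x)\le C\big(|\nabla_SF(x)|^2+|x-x^\star|^{2m}\big).\tag{3}$$
If $m=\infty$, then $D(r)=O(r^q)$ for every $q$. If $h$ vanishes near $0$, then $D(r)=0$ for small $r$.

## 3. Stochastic Gradient Feedback for Resource Allocation

### 3.1 The idea for $K=2$

We start with an informal calculation. Suppose that $F(x)=-a(x)(x-\theta)^{2m}$ on $[0,1]$, where $a>0$ is analytic and unknown. Then $\theta$ is a zero of $F'$ of multiplicity $2m-1$, which makes a binary search on the sign of $F'$ slow. But $\theta$ is a *simple* zero of $F^{(2m-1)}$.

Spreading $n$ rounds over $[0,1]$ estimates each derivative of $F$, and hence $\theta$, to within about $n^{-1/2}$. Playing the estimate afterwards gives regret about $n+Tn^{-m}$. The best choice of $n$ yields $T^{1/(m+1)}$.

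### 3.2 Analytic diminishing returns

Let the $f_k$ be analytic, nondecreasing and strictly concave on an open interval containing $[0,1]$, with $f_k(0)=0$. Let $x^\star$ be the optimal allocation. Call resource $k$ *flat* if $x_k^\star>0$ and $f_k''(x_k^\star)=0$. For such a resource, let $2m_k\ge4$ be the order of contact of $f_k$ with its tangent at $x_k^\star$.

**Theorem 1.** If at most one resource is flat, Algorithm 1 has regret $O(\log^{11}T)$. Otherwise its regret is $\widetilde O(T^{1/(m+1)})$, where $m=\min\{m_k:k\text{ flat}\}$.

### 3.3 Lower bounds

In this subsection all $K$ marginal returns are observed with independent standard Gaussian noise. No lower bound can hold at one prescribed instance, because an algorithm may guess its optimum. We prove one at almost every translate of each instance.

Take any instance of Section 3.2 in which resources $1$ and $2$ are flat and $m_1=m$. For small $\theta$, replace $f_1(x)$ by $f_1(x-\theta)-f_1(-\theta)$ and $f_2(x)$ by $f_2(x+\theta)-f_2(\theta)$. The new instance has the same $m$. Let $R_\theta$ be the regret on it.

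**Theorem 2.** There are an interval $I$ around $0$ and a constant $C$ such that, for every algorithm, every $T$ and every $\eta\in(0,1]$,
$$\operatorname{Leb}\{\theta\in I:R_\theta(T)\le\eta\,T^{1/(m+1)}\}\le C\eta^{1/(2m)}.$$
Consequently, for almost every $\theta\in I$, we have $R_\theta(T)\ge T^{1/(m+1)}/\log^{5m}T$ for all large $T$.

Every $m\ge2$ occurs, for instance with $f_1=f_2=x-(x-\frac12)^{2m}+4^{-m}$. The case $m=2$ shows that $1/3$ cannot be improved. Moreover, neither half of Assumption 1 can be dropped.

**Proposition 1.** Let $K=2$ and fix any algorithm.

1. There is a concave $C^\infty$ instance with $\limsup\log R(T)/\log T\ge1/2$.
2. For every $\kappa>2$ there is a concave instance with Lipschitz gradient that satisfies (1) and has $\limsup R(T)/T^{1-\beta/2}>0$.

## 4. Stochastic Gradient Feedback for General Rewards

**Theorem 3 (main result).** For every $F$ satisfying Assumption 1, Algorithm 1 has regret
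$$R(T)\le T^{\frac1{m(F)+1}+o(1)}\le T^{\frac13+o(1)}.$$
If $F$ is analytic, then $R(T)=\widetilde O(T^{1/(m(F)+1)})$. If $m(F)=\infty$, then $R(T)=O(\log^{11}T)$. The algorithm depends only on $X$.

### 4.1 Insights on the algorithm

In several dimensions, one must differentiate along directions that depend on $F$, such as the kernel of its Hessian. The useful equations are therefore polynomial in the derivatives.

Let $\Bbbk$ be the countable field generated by the coordinates of the vertices of $X$. A *differential polynomial* is a polynomial over $\Bbbk$ in $x$ and finitely many symbols $\partial^\alpha G(x)$ with $|\alpha|\ge1$. For a tuple $P$ of these, $P[G]$ is the function of $x$ obtained by substituting $G$.

**Definition 2.** A *certificate* $(P,B,m,\Lambda)$ consists of:

- a $d$-tuple $P$ of differential polynomials;
- a closed ball $B$ of the affine hull of a face $S$, contained in the relative interior of $S$, with rational radius and centered at a rational convex combination of vertices;
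- an order $m\in\{2,3,\dots,\infty\}$ and an integer $\Lambda\ge1$.

For $0\le\eta\le1/3$, the certificate is *$\eta$-valid for $G$* if the following conditions hold, with the convention $r^\infty=0$.

- **(C1)** The Jacobian of $P[G]$ has operator norm at most $1/2+\eta$ on $B$. We then write $x_G$ for the unique fixed point of the contraction $\Pi_B\circ P[G]$ on $B$.
- **(C2)** $G(x_G)\ge\max_XG-\eta$.
- **(C3)** $r^{2m}/\Lambda-\eta\le D_{G,x_G}(r)\le\Lambda r^{2m}+\eta$ whenever $\eta<r<1/\Lambda$.

*Valid* means $0$-valid.

There are countably many certificates, and we fix an enumeration of them. The following structural result is the core of the paper.

**Proposition 2.** Every $F$ satisfying Assumption 1 has a valid certificate.

### 4.2 The generic algorithm

We estimate $F$ by hard thresholding (Donoho and Johnstone, 1994). Let $(\phi_\nu)_{\nu\ge1}$ be the orthonormal polynomials of the uniform law on $X$, ordered by degree. Given a parameter $j$ and $n$ rounds played independently and uniformly on $X$, put
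$$\hat\alpha_\nu=\frac1n\sum_t\phi_\nu(x_t)g_t,\qquad\tau_\nu=\frac{j\|\phi_\nu\|_{C^0}}{\sqrt n},\qquad\Gamma=\sum_{\nu\le n}\hat\alpha_\nu\mathbf 1\{|\hat\alpha_\nu|>2\tau_\nu\}\phi_\nu.$$
Fix $o\in X$ and normalize $F(o)=0$. The estimate of $F$ is the polynomial
$$\widehat F(x)=\int_0^1\langle\Gamma(o+t(x-o)),x-o\rangle\,dt.$$

**Algorithm 1.** Run epochs $j=3,4,\dots$. Epoch $j$ uses only its own observations and is cut off after $2^j$ rounds.

1. *Identify.* Compute an estimate $\widehat F$ from $j^{10}$ uniform rounds. Among the first $j$ certificates, select the first that is $(1/j)$-valid for $\widehat F$. If there is none, select the first in the list. Call it $(P,B,m,\Lambda)$ and let $S$ be its face.
2. *Locate.* Compute an estimate $\widetilde F$ from $n=j^{10}+\lceil2^{j/(m+1)}\rceil$ new uniform rounds. Apply $\Pi_B\circ P[\widetilde F]$ to the center of $B$, $j$ times in succession. Call the result $u_0$.
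3. *Polish.* For $i=0,\dots,j^3-1$, play $u_i$ until the mean $\bar g$ of the $N$ gradients observed there satisfies $|\Pi_{\mathcal T(u_i)}\bar g|\ge j^2/\sqrt N$. Then set $u_{i+1}=\Pi_S(u_i+\bar g/j)$.
4. *Commit.* Play $u_{j^3}$ for the rest of the epoch.

The stopping rule in Step 3 is a multivariate version of the rule of Fontaine et al.

### 4.3 Main steps of the proof of Theorem 3

The first step is that every derivative is estimated at nearly the parametric rate.

**Lemma 2.** Let $n\le2^j$. With probability at least $1-Ce^{-cj^2}$, for all $q\ge0$ and $\delta>0$,
$$\|\widehat F-F\|_{C^q}\le C_{q,\delta}\,j\,n^{-1/2+\delta}.$$
For analytic $F$ the bound improves to $C_q\,j^{C_q}n^{-1/2}$.

The second step is that the selection stabilizes.

**Lemma 3.** There are $q$ and $j_0$, depending on $F$, with the following property. If $j\ge j_0$ and $\|G-F\|_{C^q}\le j^{-3}$, then the first $(1/j)$-valid certificate for $G$ is the first valid certificate for $F$.

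Step 2 thus returns a point within $\varepsilon\approx n^{-1/2}$ of a maximizer. Its loss may still be of order $\varepsilon^2$, because of the curved directions. Step 3 removes this part at polylogarithmic cost while moving only $O(\varepsilon)$, and leaves a loss of $O(\varepsilon^{2m})$. The details are in Appendix B.

### 4.4 The specific cases of concave rewards and of function error

The constants in Theorem 3 must depend on $F$, by the lower bound of Fontaine et al. One may worry that the improvement comes with a large loss on nearby instances. For concave rewards, a variant of the algorithm prevents this.

**Theorem 4.** Suppose that $F$ is concave and differentiable and that $|g_t|\le L$ for a known $L$. A variant of Algorithm 1 keeps the guarantees of Theorem 3 under Assumption 1. Under (1) alone, it also satisfies
$$R(T)\le C\,(T^{1-\beta/2}+T^{1/3})\log^{11}(2T)\qquad\text{for all }T\ge1,$$
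where $C$ depends only on $X,L,\mu,\kappa$.

Up to logarithms, this is the minimax rate for all $\beta\le4/3$. That range contains every smooth instance whose maximizer is unique and has finite order.

Finally, if only the last recommendation counts, flatness has no effect on the rate. Concavity is not needed here.

**Corollary 1.** From $n$ noisy gradients, or $n$ noisy values, at uniform points, one estimator $\hat x$ achieves
$$\mathbb E\Delta(\hat x)+\mathbb E\operatorname{dist}(\hat x,X^\star)^2\le n^{-1+o(1)}$$
for every $F$ satisfying Assumption 1. The bound is $\widetilde O(1/n)$ for analytic $F$. It is $O(1/n)$ if one instead observes $n$ i.i.d. functions with mean $F$ that are uniformly bounded in each $C^q$ norm.

For comparison, maximizing the empirical mean of the functions $-x^4\pm x$, with fair random signs, gives error of order $n^{-2/3}$.

## 5. Conclusion

For a fixed smooth reward, the existence of a Łojasiewicz exponent is enough for regret $T^{1/3+o(1)}$, whatever its value. For analytic diminishing returns, the possible regret exponents are exactly $0$ and $1/3,1/4,1/5,\dots$, and quartic optima are the hardest.

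These results concern statistical complexity. The algorithm is not meant to be practical, and we did not optimize its logarithmic factors. Outside the setting of Section 3.2, the universal exponent $1/3$ is sharp, but we do not claim that $1/(m(F)+1)$ is sharp for each individual reward.

## Appendix A. Results on the complexity class

### A.1 Proof of Lemma 1

Write $x=x^\star+z+y$. Strong convexity in $y$ gives, near $x^\star$,
$$\Delta(x)\le h(z)+C|\nabla_SF(x)|^2.$$
This proves (3). It also gives $0\le D(r)\le\max_{|z|\le r}h(z)$ for small $r$, which proves all the upper bounds on $D$.

Now let $m<\infty$. Choose a unit vector $v\in\mathcal N$ at which the leading Taylor term of $h$ is positive. Take $z=rv/2$ and $x=x^\star+z+y(z)$. For small $r$ we have $|x-x^\star|\le r$ and $|\nabla_SF(x)|=|\nabla h(z)|=O(r^{2m-1})$. Hence $D(r)\ge cr^{2m}-Cr^{4m-3}$. Since $4m-3>2m$, the lower bound follows. ∎

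### A.2 Proof of Proposition 2

Let $\mathcal R$ be the ring of functions obtained by substituting $F$ into differential polynomials. It is closed under partial differentiation.

**Step 1: a maximal system of equations.** Let $S$ be a face of largest dimension whose relative interior meets $X^\star$, and let $W_0$ be that intersection. A point of $X$ close to a given point of $W_0$ lies in the relative interior of $S$ or of a larger face. So $W_0$ is open in $X^\star$.

Consider a nonempty open subset $W$ of $W_0$ and functions $p_1,\dots,p_r\in\mathcal R$ that vanish on $W$ and have independent gradients at each point of $W$. We require the list to start with independent affine equations of the affine hull of $S$. These can be taken over $\Bbbk$, so such choices exist. Take one with $r$ maximal.

Shrink $W$ and renumber the coordinates so that $J=\det(\partial_lp_i)_{i,l\le r}$ is nonzero on $W$, with $J=1$ if $r=0$. Fix $w_0\in W$. Near $w_0$, the set $M=\{p_1=\dots=p_r=0\}$ is a smooth graph over the coordinates $x_{r+1},\dots,x_d$, and locally $X^\star\subset M\subset S$.

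**Step 2: $M=X^\star$ near $w_0$.** For $l>r$, Cramer's rule gives a vector field
$$V_l=J\partial_l+\sum_{i\le r}a_{il}\partial_i,\qquad a_{il}\in\mathcal R,$$
such that $V_lp_i\equiv0$ for all $i\le r$. In the graph coordinates on $M$, it equals $J$ times differentiation in $x_l$.

If $p\in\mathcal R$ vanishes on $W$, then so does $V_lp$. Otherwise $\nabla p$ would be independent of $\nabla p_1,\dots,\nabla p_r$ on a nonempty open part of $W$, contradicting maximality.

The function $V_lF$ belongs to $\mathcal R$. It vanishes on $W$, because $V_l$ is tangent to $S$ and $W$ consists of maximizers in the relative interior of $S$. By induction, every $V_{l_1}\cdots V_{l_k}F$ vanishes on $W$. Since $J\ne0$, the function $\Delta|_M$ and all its derivatives vanish on $W$ near $w_0$.

Let $x\in M$ be close to $w_0$, and let $w$ be a maximizer nearest to $x$. Then $|x-w|\le|x-w_0|$, so $w\in W\cap M$. Taylor's formula on $M$ and inequality (1) give
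$$\mu|x-w|^\kappa\le\Delta(x)\le C|x-w|^{\kappa+1},$$
with $C$ independent of $x$. For $x$ close enough to $w_0$, this forces $x=w$.

**Step 3: conditions (C1) and (C2).** Choose $x^\star\in M$ near $w_0$ whose last $d-r$ coordinates are rational. Set $p_l=x_l-x_l^\star$ for $l>r$. Then $\mathbf p=(p_1,\dots,p_d)\in\mathcal R^d$ vanishes at $x^\star$, and its Jacobian matrix $H$ there is invertible.

Choose a rational matrix $A$ with $\|I-AH\|<1/2$, and a tuple $P$ with $P[F](x)=x-A\mathbf p(x)$. Condition (C1) holds on a sufficiently small admissible ball $B\ni x^\star$. The fixed point is $x^\star$, which is a maximizer by Step 2. So (C2) holds.

**Step 4: condition (C3).** Take $m=m(x^\star)$. If $m<\infty$, Lemma 1 gives (C3) for large $\Lambda$. If $m=\infty$, it suffices by the same lemma to show that $h$ vanishes near $0$.

Since $\Delta=0$ on $M$ and its Hessian on $S$ is positive semidefinite, $T_{x^\star}M\subset\mathcal N$. Conversely, let $v\in\mathcal N$. The point $x^\star+tv+y(tv)$ has loss $h(tv)=O(|t|^{2\kappa})$. By (1) and Step 2 it lies within $O(t^2)$ of $M$, so $v\in T_{x^\star}M$.

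Thus $T_{x^\star}M=\mathcal N$, and the projection of $M-x^\star$ onto $\mathcal N$ is a local diffeomorphism. For each small $z\in\mathcal N$ there is therefore a small $y\in\mathcal N^\perp$ with $\Delta(x^\star+z+y)=0$. Hence $h(z)=0$. ∎

## Appendix B. Analysis of the algorithm

### B.1 Proof of Lemma 2

We use two classical facts about the convex body $X$.

First, a polynomial $Q$ of degree $\ell\ge1$ satisfies $\|\nabla Q\|_{C^0}\le C\ell^2\|Q\|_{C^0}$ (Wilhelmsen, 1974). So $|Q|$ exceeds half its maximum on a set of volume at least $c\ell^{-2d}$, and $\|Q\|_{C^0}\le C\ell^d\|Q\|_{L^2}$. Since $1+\deg\phi_\nu\asymp\nu^{1/d}$, each norm $\|\phi_\nu\|_{C^q}$ grows at most polynomially in $\nu$.

Second, the best uniform approximation error on $X$ by polynomials of degree $\ell$ decays faster than any power of $\ell$ for a function smooth near $X$ (Jackson's theorem). It decays geometrically for a function analytic near $X$ (Baouendi and Goulaouic, 1974).

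Let $\alpha_\nu\in\mathbb R^d$ be the coefficients of $\nabla F$. Each $\phi_\nu$ is orthogonal to all polynomials of lower degree. Hence $|\alpha_\nu|$ decays faster than any power of $\nu$, and $|\alpha_\nu|\le C\exp(-c\nu^{1/d})$ in the analytic case. In particular, $\nabla F=\sum_\nu\alpha_\nu\phi_\nu$ in every $C^q$ norm.

The vectors $\phi_\nu(x_t)g_t-\alpha_\nu$ are martingale differences with sub-Gaussian parameter $C\|\phi_\nu\|_{C^0}$. By a union bound, with probability at least $1-Ce^{-cj^2}$ we have $|\hat\alpha_\nu-\alpha_\nu|\le\tau_\nu$ for all $\nu\le n$.

On this event, a retained coefficient has error at most $\tau_\nu<|\alpha_\nu|$. A discarded one has error $|\alpha_\nu|\le3\tau_\nu$. Thus, for some $b=b(q)$ and every $\nu_0\le n$,
$$\|\Gamma-\nabla F\|_{C^q}\le C\nu_0^{\,b}\frac j{\sqrt n}+C\sum_{\nu>\nu_0}\nu^b|\alpha_\nu|.$$
Take $\nu_0=n^{\delta/b}$ for small $\delta$ in the smooth case, and $\nu_0=(\log n)^{2d}$ in the analytic case. Small $n$ is absorbed in the constants. Finally, $\|\widehat F-F\|_{C^q}\le C_q\|\Gamma-\nabla F\|_{C^q}$. ∎

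### B.2 Proof of Lemma 3

By Proposition 2 there is a first valid certificate. Consider it together with the finitely many certificates before it. Let $q\ge2$ exceed the order of every derivative that they use. For each of them, whenever $\|G-F\|_{C^q}\le1$,
$$\|P[G]-P[F]\|_{C^1}\le C\|G-F\|_{C^q}.\tag{4}$$

If $F$ violates (C1), then for large $j$ the function $G$ violates it even with tolerance $1/j$. Otherwise $G$ satisfies (C1) with that tolerance. Since $\Pi_B$ is nonexpansive,
$$|x_G-x_F|\le\|P[G]-P[F]\|_{C^0}+\tfrac12|x_G-x_F|,$$
and therefore
$$|x_G-x_F|\le C\|G-F\|_{C^q}.\tag{5}$$

The quantities in (C2) thus change by $O(j^{-3})$ when $F$ is replaced by $G$. By convexity of $S$, its intersections with the balls of radius $r$ around $x_F$ and $x_G$ are at Hausdorff distance at most $|x_G-x_F|$. Hence, for $1/j<r<1$,
$$|D_{G,x_G}(r)-D_{F,x_F}(r)|\le Cj^{-3}/r\le Cj^{-2}.$$

All these errors are $o(1/j)$. So for large $j$, a condition that holds for $F$ holds for $G$ with tolerance $1/j$. A condition that fails for $F$ fails by a fixed margin, at a fixed $r$ in the case of (C3). For large $j$ it then fails for $G$ with tolerance $1/j$. ∎

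### B.3 Proof of Theorem 3

Let $(P,B,m,\Lambda)$ be the first valid certificate and let $x^\star=x_F\in X^\star$. By (C3) and Lemma 1, $m=m(x^\star)\ge m(F)$. Inequality (3) holds near $x^\star$. For $m<\infty$ this is Lemma 1. For $m=\infty$ it follows, with last term zero, from $D_{F,x^\star}(r)=0$.

We also have, for $x\in S$ near $x^\star$,
$$|\nabla_SF(x)|^2\le s(x)^2\le C\Delta(x)\le C'|x-x^\star|^2.\tag{6}$$
The first inequality holds because $\mathcal T(x)$ contains the directions of $S$, and the last because $\nabla_SF(x^\star)=0$. For the middle one, there is $t_0>0$ such that $x+tv\in X$ for all such $x$, all unit $v\in\mathcal T(x)$ and all $t\le t_0$. Hence $\Delta(x)\ge ts(x)-Ct^2$. Take $t$ to be a small constant multiple of $s(x)$.

**The good event.** Fix a large $j$. With probability at least $1-Ce^{-cj^2}$, Lemma 2 applies to both estimates, and every running mean in Step 3 satisfies $|\bar g-\nabla F(u_i)|\le j/\sqrt N$. The failures contribute a bounded amount to the total expected regret, so we work on this event.

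Let $N_i$ be the number of rounds spent at $u_i$. The stopping rule had not fired after $N_i-1$ rounds, so
$$(N_i-1)\,s(u_i)^2\le4j^4.\tag{7}$$
If it fires, then $s(u_i)\ge(j^2-j)/\sqrt{N_i}$, so
$$|\bar g-\nabla F(u_i)|\le s(u_i)/(j-1).\tag{8}$$

**Steps 1 and 2.** Fix $\delta\in(0,1/20]$. By Lemma 2, $\|\widehat F-F\|_{C^q}=O(j^{-7/2})$. By Lemma 3, the algorithm selects the first valid certificate.

By (C1) and (4), each iteration in Step 2 halves the distance to $x^\star$, up to an added error $C\|\widetilde F-F\|_{C^q}$. Therefore $|u_0-x^\star|\le\varepsilon$, where
$$\varepsilon=Cjn^{-1/2+\delta}.$$
If $F$ is analytic and $m<\infty$, we may instead take $\varepsilon=Cj^Cn^{-1/2}$. In both cases $j^2\varepsilon\to0$.

**Step 3.** We show by induction that all $u_i$ lie within $\rho=(C_1+2)\varepsilon$ of $x^\star$, where $C_1$ is fixed below, and that
$$u_{i+1}=u_i+\big(\nabla_SF(u_i)+e_i\big)/j,\qquad|e_i|\le s(u_i)/(j-1).\tag{9}$$
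By (8), the right side of (9) is the projection of $u_i+\bar g/j$ on the affine hull of $S$. So (9) holds as soon as that projection is within $\rho$ of $x^\star$.

Write $\Delta_i=\Delta(u_i)$. While the claim holds, smoothness gives, for large $j$,
$$\Delta_{i+1}\le\Delta_i-\frac{|\nabla_SF(u_i)|^2}{2j}+\frac{|e_i|^2}{2j}\le\Big(1-\frac cj\Big)\Delta_i+\frac{\rho^{2m}}j.$$
The second inequality uses (3) and (6). Since $\Delta_0\le C\varepsilon^2$, we get
$$\Delta_i\le C\big(e^{-ci/j}\varepsilon^2+\rho^{2m}\big).\tag{10}$$
The next step has length at most $2s(u_i)/j\le C\sqrt{\Delta_i}/j$. By (10), the steps up to and including this one have total length at most
$$C_1\varepsilon+Cj^2\rho^m,$$
where $C_1$ does not depend on $\rho$. Since $m\ge2$ and $j^2\varepsilon\to0$, the last term is at most $\varepsilon$ for large $j$. This closes the induction.

**The regret.** By (3), (6) and (7), $N_i\Delta_i\le C(j^4+N_i\varepsilon^{2m})$. By (10), Step 4 costs at most $C2^j(e^{-cj^2}+\varepsilon^{2m})$. Adding the uniform rounds, epoch $j$ costs at most
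$$C\big(j^{10}+2^{j/(m+1)}+2^j\varepsilon^{2m}\big).$$
For $m=\infty$ this is $O(j^{10})$. For $m<\infty$ we have $2^jn^{-m}\le2^{j/(m+1)}$. The cost is then at most $Cj^C2^{j/(m+1)+2m\delta j}$, and at most $Cj^C2^{j/(m+1)}$ in the analytic case.

Sum over the epochs begun by time $T$. The finitely many epochs with small $j$ cost a constant, and $\delta$ is arbitrarily small. ∎

### B.4 Proof of Theorem 1

Let $\lambda$ be the common marginal return of the funded resources at $x^\star$. Set
$$\ell_k(u)=f_k(x_k^\star)+\lambda u-f_k(x_k^\star+u).$$
On the simplex, $\Delta(x)=\sum_k\ell_k(x_k-x_k^\star)$, and each term is nonnegative by concavity and the optimality conditions. For a flat resource, $\ell_k(u)\asymp u^{2m_k}$.

The kernel $\mathcal N$ consists of the vectors of sum zero supported on flat resources. If at most one resource is flat, then $\mathcal N=\{0\}$ and $m(F)=\infty$.

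Otherwise $h(z)\le\Delta(x^\star+z)=O(|z|^{2m})$. Suppose that resources $1$ and $2$ are flat, with $m_1=m$. At $z=(t,-t,0,\dots,0)$ we have $h(z)\ge\ell_1(t+O(t^2))\ge ct^{2m}$. So $m(F)=m$. In both cases Theorem 3 applies. ∎

### B.5 Proof of Theorem 4

We use the following result of Cutkosky and Orabona (2018, Sections 2–4). For any center $v\in X$ and any $\epsilon\in(0,1]$, there is an online algorithm with iterates in $X$ such that, for all $N$, all $u\in X$ and all sequences with $|g_t|\le L$,
$$\sum_{t\le N}\langle g_t,u-x_t\rangle\le C\big(\epsilon+|u-v|\sqrt N\log(2N/\epsilon)\big).$$
The constant depends only on $L$ and $X$.

Replace Step 4 by blocks $b=0,1,\dots$ of $2^b$ rounds. In block $b$, run this algorithm with center $v_b$ and $\epsilon=2^{-j}$. Here $v_0=u_{j^3}$, and $v_{b+1}$ is the mean of the points played in block $b$. For the analysis we complete the last block, which can only increase the regret.

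Condition on the history at the start of this phase. Let $E_b=\mathbb E\Delta(v_b)$ and let $R_b$ be the expected regret of block $b$. Compare first with $u=v_b$ and then with the maximizer nearest to $v_b$. Concavity, (1) and Jensen's inequality give
$$2^bE_{b+1}\le R_b\le C2^{-j}+\min\big\{2^bE_b,\ Cj2^{b/2}E_b^{1/\kappa}\big\}.$$

The first term of the minimum gives $E_b\le E_0+C2^{-j}$, and hence $\sum_bR_b\le C(2^j\Delta(v_0)+1)$. So the proof of Theorem 3 still applies.

For the second term, put $Y_b=2^{b\beta/2}E_b$. Since $\beta-\beta/\kappa=1$, we get $Y_{b+1}\le C(1+jY_b^{1/\kappa})$. By induction $Y_b\le C'j^\beta$, and so $\sum_bR_b\le Cj^32^{j(1-\beta/2)}$.

Steps 1 and 2 cost at most $C(j^{10}+2^{j/3})$, whichever certificate is selected. Inequality (7) uses only the concentration of the running means. With (2), it bounds the cost of each of the $j^3$ points of Step 3 by $Cj^{2\beta}2^{j(1-\beta/2)}$. These constants, and the failure probability of (7), depend only on $X,L,\mu,\kappa$. Summing over epochs proves the uniform bound. ∎

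### B.6 Proof of Corollary 1

Take $j=\lceil\log_2n\rceil$, compute $\widehat F$ from all the samples, and select a certificate as in Step 1. Return $x_{\widehat F}$, or any point if no certificate passes. With noisy values, threshold the expansion of $F$ itself; the proof of Lemma 2 is unchanged.

For large $n$, on the event $\|\widehat F-F\|_{C^q}\le j^{-3}$, Lemma 3, (5) and (6) give
$$\Delta(\hat x)+|\hat x-x^\star|^2\le C\|\widehat F-F\|_{C^q}^2.$$
Lemma 2 then proves the first two claims.

For the last claim, let $\widehat F$ be the empirical mean. A Hilbert Sobolev space of high enough order embeds in $C^q(X)$, so $\mathbb E\|\widehat F-F\|_{C^q}^4\le C/n^2$. The right side above has expectation $O(1/n)$, and the event fails with probability $O(j^{12}/n^2)$. ∎

## Appendix C. Proofs of the lower bounds

Suppose that two instances satisfy $\Delta+\Delta'\ge a$ everywhere, and that the laws of the first $T$ rounds have Kullback–Leibler divergence at most $A$. By the Bretagnolle–Huber inequality these laws have overlap at least $e^{-A}/2$. Hence
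$$R(T)+R'(T)\ge\tfrac12Ta\,e^{-A}.\tag{11}$$

### C.1 Proof of Theorem 2

We bound information by regret, as in Broder and Rusmevichientong (2012), and pass to almost every parameter as in Rissanen (1984). With the notation of Appendix B.4, for $\theta$ in a small interval $I$,
$$\Delta_\theta(x)=\ell_1(x_1-x_1^\star-\theta)+\ell_2(x_2-x_2^\star+\theta)+\sum_{k\ge3}\ell_k(x_k-x_k^\star).$$
On the relevant compact range, $\ell_k(u)\ge cu^{2m_k}$ and $|\ell_k''(u)|\le C|u|^{2m_k-2}$ for $k=1,2$.

Let $\delta=|\theta-\theta'|\le1$. The first term gives $\Delta_\theta+\Delta_{\theta'}\ge c\delta^{2m}$. Since $4m_k-4\ge2m_k$ and $m_k\ge m$, we also have, for $k=1,2$,
$$|\ell_k'(u\pm\delta)-\ell_k'(u)|^2\le C\delta^2(|u|+\delta)^{4m_k-4}\le C\delta^2\big(\ell_k(u)+\delta^{2m}\big).$$
By the chain rule, the divergence after $T$ rounds is at most $C\delta^2(R_\theta(T)+T\delta^{2m})$.

Put $\gamma=1/(m+1)$. Suppose that $\theta$ and $\theta'$ both have regret at most $\eta T^\gamma$, and that $\delta\le T^{-\gamma/2}$. Then the divergence is bounded by a constant, and (11) gives $2\eta T^\gamma\ge cT\delta^{2m}$. Thus
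$$\delta\le C\eta^{1/(2m)}T^{-\gamma/2}.$$
Cover $I$ by $O(T^{\gamma/2})$ intervals of length $T^{-\gamma/2}$. In each, the parameters with regret at most $\eta T^\gamma$ form a set whose diameter obeys the last bound. This proves the estimate on the measure.

Finally take $T=2^j$ and $\eta=j^{-4m}$. The measures are $O(j^{-2})$, so they are summable. The Borel–Cantelli lemma and the monotonicity of $R_\theta$ give the last claim. ∎

### C.2 Proof of Proposition 1

Any concave $L$-Lipschitz $F$ on $[0,1]$ is, up to a constant, the reward of the instance $f_1(x)=F(x)-F(0)+Lx$, $f_2(x)=Lx$. So it suffices to construct $F$.

Let $\psi$ be smooth, odd and nondecreasing, equal to $0$ on $[-1,1]$ and to $1$ on $[2,\infty)$. Put $r_k=10^{-k}$. Take $a_k=10^{-k^2}$ for the first claim and $a_k=r_k^{\kappa-1}$ for the second. For a sequence of signs $\omega$, set $\theta_1=1/2$, $\theta_{k+1}=\theta_k+\omega_kr_k/2$, and
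$$F_\omega'(x)=-\sum_{k\ge1}a_k\,\psi\big((x-\theta_k)/r_k\big).$$
The function $F_\omega$ is concave. It is $C^\infty$ in the first case and has a Lipschitz derivative in the second.

The limit $\theta$ of the $\theta_k$ satisfies $|\theta-\theta_k|<r_k$. Every term of the series vanishes there, so $\theta$ is a maximizer. Moreover $|F_\omega'(x)|\ge a_k$ when $|x-\theta|\ge3r_k$. Therefore
$$\Delta_\omega(x)\ge a_kr_k\qquad\text{when }|x-\theta|\ge4r_k.$$
In the second case this implies (1) with $\mu=40^{-\kappa}$.

Flipping $\omega_k$ moves $\theta$ by $10r_{k+1}$, so the two losses sum to at least $a_{k+1}r_{k+1}$ everywhere. It changes $F'_\omega$ by at most $2\sum_{l>k}a_l\le4a_{k+1}$. At time $T_k=\lceil a_{k+1}^{-2}\rceil$ the divergence is therefore at most $16$. By (11), one of the two instances has
$$R(T_k)\ge c\,r_{k+1}\sqrt{T_k}.$$

For independent fair signs, this event has probability at least $1/2$ for each $k$. By the reverse Fatou lemma, some $\omega$ satisfies it for infinitely many $k$. The right side is $T_k^{1/2-o(1)}$ in the first case and of order $T_k^{1-\beta/2}$ in the second. ∎
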